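\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\ghi}{\gamma_{\rm hi}}
\newcommand{\glo}{\gamma_{\rm lo}}
\newcommand{\pH}{p_{\rm hi}}
\newcommand{\pL}{p_{\rm lo}}
\newcommand{\eps}{\varepsilon}

\title{What Prediction Really Costs:\\ The Sharp Noise Floor of Predictive Repositioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive Repositioning for Policy Optimization (PrePO) replaces $K$ optimizer updates on one batch by two probes, a coordinatewise extrapolation, and a correction. Its convergence theorem for AdamW-type state leaves a term of order $K(1-\beta)\sigma^2$ in the squared gradient norm, where $\beta$ is the momentum and $\sigma^2$ the gradient variance. It does not say whether any such term is necessary. We show that one is, and we determine its order. For a fixed blend and step-size ratio, $\beta\ge1/2$, and $3\le K\le(1-\beta)^{-5/2}$, the worst-case floor is
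\[
\Theta\bigl(\sigma^2\min\{K^2(1-\beta)^2,\ K^{1/2}(1-\beta)^{5/4}\}\bigr).
\]
The upper bound applies to the unchanged algorithm at every horizon and also reduces its sensitivity to bias and clipping. The lower bound comes from one-dimensional convex problems on which PrePO moves uphill forever. As a consequence of the upper bound, tuned momentum gives the rate $O(T^{-1/2})$, where the earlier theorem gives at best $O(T^{-2/5})$. Finally, changing one denominator in the trend removes the floor for every fixed $K$ and $\beta$, with the same three backward passes.
\end{abstract}

\section{Introduction}

Rollouts are the expensive part of reinforcement learning for language models, so it pays to move as far as one batch allows. PrePO \citep{Swapnil2026} does this at a fixed cost. It measures two consecutive optimizer motions, takes their ratio in each coordinate, and continues the resulting geometric series to a virtual horizon $K$.

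The ratio and the gradient come from the same batch, so the length of a step is correlated with its noise. The stochastic convergence theorem of \citet[Theorem~3 and Corollary~1]{Swapnil2026} pays for this correlation with a term that survives as the step size tends to zero. That term is linear in the horizon and in $1-\beta$. Its proof uses only the fact that the ratios lie in $[-1,1]$, and no lower bound accompanies it. We therefore ask: \textbf{how far from stationarity does same-batch prediction actually leave the optimizer, and can that cost be avoided?}

We give matching upper and lower bounds. They have two regimes, which meet at $K\approx(1-\beta)^{-1/2}$. Below this horizon the floor is the square of the earlier bound's coefficient times $\sigma^2$, and PrePO is credited with its full extrapolated step. Above it the floor grows only like $\sqrt K$. The bounds match until the floor reaches the order of $\sigma^2$ itself. The analysis also identifies the cause: the ratio reads the relaxation of the momentum buffer as a trend. This relaxation is known to the optimizer and can be divided out, after which the floor is zero.

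\section{Related Work}

The closest result is the theorem of \citet{Swapnil2026}. We know of no other stochastic analysis of their update, and Table~\ref{tab:compare} compares their guarantee with ours. Lookahead \citep{Zhang2019} and data echoing \citep{Agarwal2020} execute their inner steps rather than predicting them. \citet{Scieur2017} study vector extrapolation of noisy iterates. Cautious optimizers \citep{Liang2024} also let the current batch shorten individual coordinates of a momentum step, by a sign mask. Variance reduction \citep{Cutkosky2019} uses repeated evaluations of a batch to obtain faster rates, but changes the gradient estimator.

\textbf{Floors caused by nonlinear updates.} Rare large gradients are a standard way to make a nonlinear update fail \citep{Reddi2018}. \citet{Koloskova2023} determine the floor of clipped SGD, and \citet{Nekrasova2026} prove a clipping lower bound on a Huber function whose slope is smaller than the bias. We use both devices. In PrePO the nonlinearity acts on two consecutive values of the momentum, so the noise must be designed to shape a whole Markov chain. Our upper bound keeps the auxiliary sequence of momentum analysis \citep{Yang2016} and the tracking recursion of \citet{Cutkosky2020}, as \citet{Swapnil2026} do. Its new ingredient is a scalar inequality for the extrapolated step whose first-order term telescopes.

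\begin{table}[t]
\centering\small
\caption{Guarantees for the mean squared gradient norm, up to absolute constants and the condition number of the preconditioner. Symbols are defined in Eqs.~(\ref{eq:params}) and~(\ref{eq:phi}). Always $\vartheta\le1\le\Lambda\le1+\varrho$.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
 & \citet{Swapnil2026} & Here, $N\le1$ & Here, $N>1$\\
\midrule
Coefficient of the variance $\sigma^2$ & $\varrho\delta$ & $\vartheta^2(K-2)^2\delta^2$ & $\vartheta^2\Lambda\delta$\\
Coefficient of the bias $\bar b^2$ & $(1+\varrho)^3$ & $1$ & $\Lambda$\\
Coefficient of the clipping drift $\bar J^2$ & $(1+\varrho)^3$ & $1$ & $\Lambda+\delta\Lambda^2$\\
Step size credited & $\glo$ & $\ghi$ & $\ghi/\Lambda$\\
Lower bound on the variance term ($\beta\ge\frac12$) & none & matching & matching up to level $\sigma^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background: PrePO with AdamW-Type State}
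\label{sec:background}

We use the protocol of \citet[Theorem~3]{Swapnil2026}. Step $t$ starts from parameters $x_t$, a first moment $m_t$, and a positive diagonal preconditioner $P_t$ that stays fixed during the step. A fresh batch supplies a norm-clipped gradient map $\bar g_t$. Fix $K\ge2$, $\beta\in[0,1)$, a blend $\alpha\in[0,1]$, and step sizes $\eta>0$ and $\eta_c=\tau\eta>0$. Write $\delta=1-\beta$ and $G_t=\bar g_t(x_t)$. The probes produce the moments
\begin{equation}
u_t=\beta m_t+\delta G_t,\qquad v_t=\beta u_t+\delta\,\bar g_t(x_t-\eta P_tu_t).
\label{eq:probes}
\end{equation}
The trend is $R_t=\operatorname{diag}(r_{t,i})$ with $r_{t,i}=\Pi_{[-1,1]}(v_{t,i}/u_{t,i})$, where $\Pi$ denotes projection. It falls back to $r_{t,i}=1$ when $|(P_tu_t)_i|\le10^{-3}\operatorname{RMS}(P_tu_t)$. With $S(r)=\sum_{i=0}^{K-2}r^i$, the step is completed by
\begin{equation}
\widetilde x_t=x_t-\alpha\eta P_t\bigl(u_t+S(R_t)v_t\bigr),\quad
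m_{t+1}=\beta m_t+\delta\bar g_t(\widetilde x_t),\quad
x_{t+1}=\widetilde x_t-\eta_cP_tm_{t+1}.
\label{eq:step}
\end{equation}
The shortest and longest coordinate steps, and two measures of their gap, are
\begin{equation}
\glo=\alpha\eta+\eta_c,\qquad \ghi=\alpha K\eta+\eta_c=(1+\varrho)\glo,\qquad
\varrho=\frac{\alpha(K-1)}{\alpha+\tau},\qquad \vartheta=\frac{\varrho}{1+\varrho}.
\label{eq:params}
\end{equation}

\section{Motivation: Follow the Ratio, not Only Its Range}

This section is informal, and no proof relies on it. Near a stationary point the momentum has size $\sqrt\delta\sigma$ and changes by $\delta\sigma$ per step. The ratio is then within about $\sqrt\delta$ of one. If $K\sqrt\delta\le1$, prediction perturbs a linear momentum step by about $K\delta\sigma$, which suggests a floor of $K^2\delta^2\sigma^2$.

At longer horizons the ratio acts as a switch. Growing motion receives the whole horizon and shrinking motion receives little of it. Suppose the true gradient is $g>0$. The wrongly signed part of the momentum can average $\delta\sigma^2/g$ and receive full weight. To suppress the correctly signed part, the noise must make it grow only with a small probability $\pi$. The variance bound then limits its decrease on the other steps to $\delta\sigma\sqrt\pi$. So it keeps a weight of about
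\[
\pi+\frac{g}{K\delta\sigma\sqrt\pi}\ \gtrsim\ \Bigl(\frac{g}{K\delta\sigma}\Bigr)^{2/3}.
\]
The two parts balance at $g^2\approx K^{1/2}\delta^{5/4}\sigma^2$.

\section{Sharp Floor and Convergence Guarantees}
\label{sec:theory}

Three numbers describe all parameter settings:
\begin{equation}
N=(K-2)^2\delta,\qquad
\Lambda=\min\bigl\{1+\varrho,\max\{1,N^{1/4}\}\bigr\},\qquad
\Phi=\vartheta^2\delta\Lambda\min\{1,N\}.
\label{eq:phi}
\end{equation}
Equivalently, $\Phi=\vartheta^2\delta\min\{N,N^{1/4},1+\varrho\}$. Let $\bar b$ bound the gradient bias, $\bar J$ the clipping drift, and $\kappa_P$ the condition number of the preconditioner. For $\eta\propto T^{-1/2}$ and a preconditioner of bounded total variation, Theorem~\ref{thm:upper} gives
\begin{equation}
\frac1T\sum_{t<T}\E\|\nabla f(x_t)\|^2\le O(T^{-1/2})+C\kappa_P\bigl[\Phi\sigma^2+\Lambda\bar b^2+(\Lambda+\delta\Lambda^2)\bar J^2\bigr]
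\label{eq:headline}
\end{equation}
with an absolute constant $C$. We always have $\Phi\le\varrho\delta$, the order of the earlier coefficient. For fixed $\alpha,\tau>0$ and $K\ge3$, $\Phi$ has order $\min\{K^2\delta^2,K^{1/2}\delta^{5/4}\}$, against $K\delta$ before.

Theorem~\ref{thm:lower} is the converse. For every $K\ge3$, $\beta\ge1/2$ and $\alpha,\tau>0$, there is an unbiased convex problem on which the squared gradient stays above $c_0\sigma^2\min\{\Phi,1\}$ and the loss tends to infinity. Here $c_0>0$ is absolute. The two bounds match whenever $\Phi\le1$, which includes all $K-2\le\delta^{-5/2}$. For $K-2\le\delta^{-3/2}$ the batches in the example are i.i.d.

There are two ways to remove the floor. Corollary~\ref{cor:rate} keeps the algorithm and takes $\delta=T^{-1/4}$. Theorem~\ref{thm:recentred} keeps $\beta$ and divides $v_t$ by $\beta u_t+\delta G_t$ instead of $u_t$. Without bias and clipping drift, both give the rate $O(T^{-1/2})$. Appendices~\ref{app:upper} and~\ref{app:lower} contain the full statements and proofs.

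\section{Discussion and Conclusion}

The variance floor of PrePO is real, and its order is $\Phi\sigma^2$. Horizons up to $(1-\beta)^{-1/2}$ receive their full step and amplify bias by at most a constant factor. The floor is not forced by fitting a trend on the current batch, since the recentred trend is fitted there too.

Our constants are absolute but not optimized, so the comparisons concern orders. The lower bound uses $P_t=I$ and makes no claim about the factor $\kappa_P$ or the bias terms. When $\Phi>1$ we place the floor only between constant multiples of $\sigma^2$ and $\Phi\sigma^2$. We have not tested the recentred trend on language models.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020)]{Agarwal2020} N.~Agarwal, R.~Anil, T.~Koren, K.~Talwar, and C.~Zhang. Stochastic optimization with laggard data pipelines. arXiv:2010.13639, 2020.
\bibitem[Cutkosky and Mehta(2020)]{Cutkosky2020} A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. In \emph{ICML}, 2020.
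\bibitem[Cutkosky and Orabona(2019)]{Cutkosky2019} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. In \emph{NeurIPS}, 2019.
\bibitem[Koloskova et~al.(2023)]{Koloskova2023} A.~Koloskova, H.~Hendrikx, and S.~U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In \emph{ICML}, 2023. arXiv:2305.01588.
\bibitem[Liang et~al.(2024)]{Liang2024} K.~Liang, L.~Chen, B.~Liu, and Q.~Liu. Cautious optimizers: Improving training with one line of code. arXiv:2411.16085, 2024.
\bibitem[Nekrasova et~al.(2026)]{Nekrasova2026} A.~Nekrasova, M.~Sidorov, S.~Chezhegov, A.~Gasnikov, M.~Preobrazhenskaia, I.~Preobrazhensky, and E.~Gorbunov. Weak-$L^\alpha$ noise, strong guarantees: Gradient clipping under affine heavy tails. arXiv:2610.28107, 2026.
\bibitem[Reddi et~al.(2018)]{Reddi2018} S.~J. Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. In \emph{ICLR}, 2018.
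\bibitem[Scieur et~al.(2017)]{Scieur2017} D.~Scieur, A.~d'Aspremont, and F.~Bach. Nonlinear acceleration of stochastic algorithms. arXiv:1706.07270, 2017.
\bibitem[Swapnil et~al.(2026)]{Swapnil2026} I.~N. Swapnil, A.~Saha, T.~Zahra, T.~A. Khan, M.~A. Haque, and S.-N. Lim. Skip what you can predict: Predictive repositioning for policy optimization for efficient LLM training. arXiv:2605.06755, 2026.
\bibitem[Yang et~al.(2016)]{Yang2016} T.~Yang, Q.~Lin, and Z.~Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.
\bibitem[Zhang et~al.(2019)]{Zhang2019} M.~R. Zhang, J.~Lucas, G.~Hinton, and J.~Ba. Lookahead optimizer: $k$ steps forward, 1 step back. In \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Upper Bound: Ratio, Alignment, and Convergence}
\label{app:upper}

This appendix proves two scalar inequalities and then the convergence theorem. Throughout the appendices, $k=K-2$ and $n=K-1$.

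\subsection{Protocol and notation}

Let $\mathcal F_t$ be the history before batch $t$ is drawn. The following conditions are those of \citet[Assumption~3]{Swapnil2026}, with a constant blend and with the trend given by their ratio rule.

\begin{assumption}[Stochastic protocol]
\label{ass:main}\leavevmode
\begin{itemize}
\item[(a)] $\nabla f$ is $L$-Lipschitz, $\|\nabla f\|\le G_f$, and $f_{\inf}=\inf f>-\infty$.
\item[(b)] $G_t=\nabla f(x_t)+b_t+\xi_t$, where $b_t$ is $\mathcal F_t$-measurable, $\|b_t\|\le\bar b$, $\E[\xi_t\mid\mathcal F_t]=0$, and $\E[\|\xi_t\|^2\mid\mathcal F_t]\le\sigma^2$.
\item[(c)] $\|\bar g_t(\theta)-\bar g_t(\theta')\|\le L_B\|\theta-\theta'\|+\bar J$ for the points $\theta,\theta'$ used in step $t$.
\item[(d)] $P_t$ is $\mathcal F_t$-measurable and $0\prec\pL I\preceq P_t\preceq\pH I$. Put $\kappa_P=\pH/\pL$.
\item[(e)] $\|\bar g_t\|\le c$ and $m_0=0$.
\end{itemize}
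\end{assumption}

Let $e_1=\bar g_t(x_t-\eta P_tu_t)-G_t$, $e_c=\bar g_t(\widetilde x_t)-G_t$, and $Y_t=G_t-m_t$. Set $w_t=S(R_t)/n$ and $q_t=u_t+\varrho w_tv_t$. Then Eqs.~(\ref{eq:probes}) and~(\ref{eq:step}) give
\begin{equation}
\begin{gathered}
u_t=G_t-\beta Y_t,\qquad v_t-u_t=\delta(\beta Y_t+e_1),\qquad m_{t+1}-m_t=\delta(Y_t+e_c),\\
x_{t+1}=x_t-P_t(\glo q_t+\eta_c\delta e_c).
\end{gathered}
\label{eq:identities}
\end{equation}
The moments $m_t,u_t,v_t$ have norm at most $c$, and $0\le S\le n$ on $[-1,1]$. Hence $\|x_{t+1}-x_t\|\le\ghi\pH c$ and $\|e_1\|,\|e_c\|\le j$, where we define
\begin{equation}
j=\bar J+L_B(\eta+\ghi)\pH c,\qquad \nu=\frac{L\ghi\pH c}{\delta},\qquad \omega=1+\Lambda\sqrt\delta .
\label{eq:aux}
\end{equation}

\subsection{Scalar inequalities}

\begin{lemma}[Weight of the predicted motion]
\label{lem:weight}
Let $u,v\in\mathbb R$. Let $r=1$, or let $u\ne0$ and $r=\Pi_{[-1,1]}(v/u)$. Put $w=S(r)/n\in[0,1]$.
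\begin{itemize}
\item[(i)] $(1-w)|v|\le k|v-u|$.
\item[(ii)] If $r\in[0,1]$, then $w\ge1/(1+k(1-r))$ and $1-w\ge\frac14\min\{1,k(1-r)\}$.
\item[(iii)] For $g\in\mathbb R$ and $0\le s\le\frac12$, with $D=k(v-u)$ and $E=\max\{|u-g|,|v-g|\}$,
\[
gwv\ \ge\ \tfrac s2g^2+s^2gD-s^4D^2-3E^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Parts (i) and (ii) are trivial when $k=0$ or $r=1$, so exclude these cases for those parts.

(i) If $v/u<-1$, then $|v|\le|v-u|$. Otherwise $v=ru$. Since $1-r^i\le i(1-r)$, we get $(1-w)|v|\le k(1-r)|u|=k|v-u|$.

(ii) Let $y=1-r$. We have $r^k(1+ky)\le(1-y^2)^k\le1$. Therefore $(1-r^n)(1+ky)\ge1+ky-r=ny$, which is the first claim. The sequence $i\mapsto1-r^i$ is concave and vanishes at $0$, so its average over $0\le i\le k$ is at least $(1-r^k)/2\ge(1-e^{-ky})/2\ge\frac14\min\{1,ky\}$.

(iii) Flipping the signs of $g,u,v$ changes nothing, so let $g\ge0$. Because $s^2gD-s^4D^2\le g^2/4$, the right side is at most $g^2/2-3E^2$. If $E\ge g/2$, this is at most $-E^2$, while $gwv=w(g^2+g(v-g))\ge-E^2/4$.

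Otherwise $u,v>g/2>0$. If $r=1$, then $gwv\ge g^2/2$ and we are done. In the remaining case $r=v/u\in(0,1)$ and $D\le0$. Part (ii) gives $w\ge u/(u-D)\ge v/(v-D)$, so
\[
wv\ge\frac{v^2}{v-D}\ge2sv-s^2(v-D)\ge sv+s^2D\ge\tfrac s2g+s^2D.
\]
Multiply by $g$.
\end{proof}

The term $s^2gD$ in (iii) is signed. Up to drift it is proportional to $g$ times an increment of the momentum, so it will telescope. Bounding it in absolute value would lose the exponent $1/4$ in $\Lambda$.

\begin{lemma}[Alignment of one coordinate]
\label{lem:align}
There are $\mu_0\in[0,1]$ and $\mu_1\in[0,\Lambda/\sqrt\delta]$, depending only on $K,\delta,\varrho$, with the following property. For all $u,v,w$ as in Lemma~\ref{lem:weight} and all $g\in\mathbb R$, the direction $\bar q=\frac{\Lambda}{1+\varrho}(u+\varrho wv)$ satisfies
\begin{equation}
g\bar q\ge\frac{g^2}4+\mu_0g(u-g)+\mu_1g(v-u)-\frac{6\Phi}\delta\Bigl[(u-g)^2+(v-g)^2+\frac{(v-u)^2}\delta\Bigr].
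\label{eq:align}
\end{equation}
\end{lemma}
\begin{proof}
\emph{Case 1: $N\le1$.} Here $\Lambda=1$ and $\bar q=u+\vartheta(v-u)-\vartheta(1-w)v$. By Young's inequality,
\begin{equation}
g\bar q\ge\tfrac12g^2+g(u-g)+\vartheta g(v-u)-\tfrac12\vartheta^2(1-w)^2v^2 .
\label{eq:short}
\end{equation}
Use Lemma~\ref{lem:weight}(i) and $\vartheta^2k^2=\Phi/\delta^2$, and take $\mu_0=1$, $\mu_1=\vartheta$.

In the other two cases $N>1$, so $\Phi/\delta=\vartheta^2\Lambda$. We take $\mu_0=\Lambda/(1+\varrho)$.

\emph{Case 2: $\Lambda=1+\varrho$ or $\varrho\le1$.} Then $\mu_0\ge1/2$. Put $e=v-g$. Completing the square and using $0\le w\le1$ gives
\[
(\tfrac12+\varrho w)g^2+\varrho wge\ge-\frac{(\varrho w)^2e^2}{2+4\varrho w}\ge-\frac{\varrho^2e^2}{1+\varrho}.
\]
Hence $g\bar q\ge\mu_0g^2/2+\mu_0g(u-g)-\vartheta^2\Lambda e^2$. Take $\mu_1=0$.

\emph{Case 3: $\Lambda=N^{1/4}$ and $\varrho>1$.} Now $\bar q=\mu_0u+\vartheta\Lambda wv$ and $k=\Lambda^2/\sqrt\delta$. Lemma~\ref{lem:weight}(iii) with $s=1/(2\Lambda)$ gives
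\[
g\bar q\ge\Bigl(\mu_0+\frac\vartheta4\Bigr)g^2+\mu_0g(u-g)+\frac{\vartheta\Lambda}{4\sqrt\delta}g(v-u)-\frac{\vartheta\Lambda}{16\delta}(v-u)^2-3\vartheta\Lambda E^2 .
\]
We have $\mu_0\ge1-\vartheta$, and $\vartheta\Lambda\le2\Phi/\delta$ because $\vartheta\ge1/2$. Take $\mu_1=\vartheta\Lambda/(4\sqrt\delta)$.
\end{proof}

\subsection{Convergence}

\begin{theorem}[Stochastic PrePO with the sharp variance term]
\label{thm:upper}
Let Assumption~\ref{ass:main} hold, and let $\overline{\mathcal D}_T=\frac1T\sum_{t<T}\E\|P_{t+1}-P_t\|$. There is an absolute constant $C$ such that, for all step sizes and all $T\ge1$,
\begin{equation}
\begin{aligned}
\frac1T\sum_{t<T}\E\|\nabla f(x_t)\|^2\le{}&\frac{16\Lambda\,[f(x_0)-f_{\inf}]}{\pL\ghi T}
+C\kappa_P\bigl[\Phi\sigma^2+\Lambda\bar b^2+(\Lambda+\delta\Lambda^2)j^2\bigr]\\
&+C\kappa_P\Lambda\Bigl[L\ghi\pH c^2+\nu^2+\frac{G_f^2}{\delta T}\Bigr]
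+\frac{C\beta\omega c\,(G_f+\nu)}{\delta\pL}\,\overline{\mathcal D}_T .
\end{aligned}
\label{eq:upper}
\end{equation}
\end{theorem}
\begin{proof}
\emph{Auxiliary point.} Let $\gamma=\ghi/\Lambda$ and $\bar q_t=\glo q_t/\gamma$, which is the direction in Lemma~\ref{lem:align}. Note that $\gamma\ge\glo\ge\eta_c$. Define
\[
\kappa=\frac{\gamma\beta(\mu_0-\mu_1\delta)}\delta,\qquad y_t=x_t-\kappa P_tm_t,\qquad g_t=\nabla f(y_t).
\]
Then $y_0=x_0$, and $g_t$ is $\mathcal F_t$-measurable. Also $|\kappa|\le\gamma\beta\omega/\delta\le2\ghi/\delta$, so $\|g_t-\nabla f(x_t)\|\le2\nu$. By Eq.~(\ref{eq:identities}),
\begin{gather*}
y_{t+1}-y_t=-\gamma P_th_t-\kappa(P_{t+1}-P_t)m_{t+1},\\
h_t=\bar q_t+\beta(\mu_0-\mu_1\delta)(Y_t+e_c)+(\eta_c/\gamma)\delta e_c .
\end{gather*}
Since $\gamma P_th_t=x_t-x_{t+1}+\kappa P_t(m_{t+1}-m_t)$ and $\|m_{t+1}-m_t\|\le2\delta c$, we have $\|\gamma P_th_t\|\le5\ghi\pH c$. Smoothness and $\|P_{t+1}-P_t\|\le\pH$ now give
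\begin{equation}
f(y_{t+1})\le f(y_t)-\gamma\langle g_t,P_th_t\rangle+25L\ghi^2\pH^2c^2+|\kappa|c\,(G_f+2\nu)\|P_{t+1}-P_t\|.
\label{eq:descent}
\end{equation}

\emph{Alignment.} Apply Eq.~(\ref{eq:align}) in coordinate $i$ with $g=g_{t,i}$, multiply by $P_{t,ii}$, and sum. Substitute Eq.~(\ref{eq:identities}) into the linear terms. The coefficient of $\langle g_t,P_tY_t\rangle$ is $-\mu_0\beta+\mu_1\delta\beta+\beta(\mu_0-\mu_1\delta)=0$. With $\|g\|_{P}^2=\langle g,Pg\rangle$, this leaves
\[
\langle g_t,P_th_t\rangle\ge\tfrac14\|g_t\|_{P_t}^2+\bigl\langle g_t,P_t[\mu_0(G_t-g_t)+\rho_t]\bigr\rangle-\frac{6\Phi\pH}\delta Q_t,
\]
where
\begin{align*}
\rho_t&=\mu_1\delta e_1+[\beta(\mu_0-\mu_1\delta)+\delta\eta_c/\gamma]e_c,\qquad \|\rho_t\|\le3\omega j,\\
Q_t&=\|u_t-g_t\|^2+\|v_t-g_t\|^2+\|v_t-u_t\|^2/\delta .
\end{align*}
The conditional mean of $G_t-g_t$ has norm at most $\bar b+2\nu$. By Young's inequality,
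\begin{equation}
\E\langle g_t,P_th_t\rangle\ge\frac\pL8\E\|g_t\|^2-2\pH(\bar b+2\nu+3\omega j)^2-\frac{6\Phi\pH}\delta\E Q_t .
\label{eq:inner}
\end{equation}

\emph{Tracking.} Write $|X|_2=(\E\|X\|^2)^{1/2}$. In the recursion
\[
m_{t+1}-\nabla f(x_{t+1})=\beta(m_t-\nabla f(x_t))+\delta(\xi_t+b_t+e_c)+[\nabla f(x_t)-\nabla f(x_{t+1})]
\]
the last bracket has norm at most $\delta\nu$. Unroll it, using the orthogonality of the $\xi_t$ and $\delta^2/(1-\beta^2)\le\delta$. This gives
\[
|m_t-\nabla f(x_t)|_2\le M_t:=\beta^tG_f+\sqrt\delta\sigma+\bar b+j+\nu .
\]
Thus $\sqrt\delta|Y_t|_2\le\sqrt\delta(\sigma+\bar b+M_t)\le2M_t$. From $u_t=m_t+\delta Y_t$ and Eq.~(\ref{eq:identities}) we obtain $|u_t-g_t|_2\le5M_t$, $|v_t-u_t|_2\le3\sqrt\delta M_t$, and $|v_t-g_t|_2\le8M_t$. So $\E Q_t\le98M_t^2$, and
\begin{equation}
\frac1T\sum_{t<T}\E Q_t\le490\Bigl(\frac{G_f^2}{\delta T}+\delta\sigma^2+\bar b^2+j^2+\nu^2\Bigr).
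\label{eq:Q}
\end{equation}

Insert Eq.~(\ref{eq:inner}) into the expectation of Eq.~(\ref{eq:descent}), sum over $t<T$, and divide by $\gamma\pL T/8$. Eq.~(\ref{eq:upper}) follows from Eq.~(\ref{eq:Q}) together with $\Phi/\delta\le\Lambda$, $\omega^2\le2+2\delta\Lambda^2$, and $\|\nabla f(x_t)\|^2\le2\|g_t\|^2+8\nu^2$.
\end{proof}

As $\eta\to0$, the preconditioner term has the order of that in \citet{Swapnil2026} times $\omega$, and $\omega\le2$ for $k\le\delta^{-3/2}$. Their theorem also allows an arbitrary diagonal trend in $[-1,1]$. Case~2 of Lemma~\ref{lem:align} uses nothing more than this, so Eq.~(\ref{eq:upper}) holds for such trends with $\Lambda=1+\varrho$ and $\Phi=\vartheta\varrho\delta$.

\begin{corollary}[Rate with tuned momentum]
\label{cor:rate}
Fix $K,\alpha,\tau$ and the constants of Assumption~\ref{ass:main}, with $\bar b=\bar J=0$. Suppose $\overline{\mathcal D}_T=O(1/T)$, as for a constant or monotone preconditioner. With $\eta=\eta_0T^{-1/2}$ and $\delta=T^{-1/4}$, the left side of Eq.~(\ref{eq:upper}) is $O(T^{-1/2})$.
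\end{corollary}
\begin{proof}
For large $T$ we have $\Lambda=1$ and $\Phi=\vartheta^2k^2T^{-1/2}$. Moreover $\nu^2=O(T^{-1/2})$, $j^2=O(1/T)$, and $1/(\delta T)=T^{-3/4}$.
\end{proof}

For $\alpha>0$, the bound of \citet[Theorem~3]{Swapnil2026} contains terms of order $1/(\eta T)$, $\delta$, and $(\beta\eta/\delta)^2$. No choice of $\eta$ and $\delta$ makes all three $o(T^{-2/5})$.

\subsection{Recentred trend}

Let $v_t^\circ=\beta u_t+\delta G_t$. This is the moment that the second probe would produce if the batch gradient had not changed, and it needs no backward pass. The \emph{recentred trend} is $r_{t,i}=\Pi_{[-1,1]}(v_{t,i}/v^\circ_{t,i})$, with $r_{t,i}=1$ on any fallback set that contains the coordinates where $v_{t,i}^\circ=0$.

\begin{theorem}[Same-batch prediction without a variance floor]
\label{thm:recentred}
Under Assumption~\ref{ass:main}, for every $K$ and $\beta$, PrePO with the recentred trend satisfies Eq.~(\ref{eq:upper}) with $\Phi$ replaced by $0$, $\Lambda$ by $1$, and $j^2$ by $(1+\vartheta^2k^2\delta^2)j^2$.
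\end{theorem}
\begin{proof}
Since $v_t-v_t^\circ=\delta e_1$, Lemma~\ref{lem:weight}(i) for the pair $(v^\circ_{t,i},v_{t,i})$ gives $(1-w)|v_{t,i}|\le k\delta|e_{1,i}|$. Eq.~(\ref{eq:short}) holds for $\bar q=(u+\varrho wv)/(1+\varrho)$ whatever $N$ is. Repeat the proof of Theorem~\ref{thm:upper} with $\gamma=\ghi$, $\mu_0=1$, $\mu_1=\vartheta$, using Eq.~(\ref{eq:short}) in place of Eq.~(\ref{eq:align}). The term $6\Phi Q_t/\delta$ is replaced by $\frac12\vartheta^2k^2\delta^2j^2$, and the rest is unchanged.
\end{proof}

At $\beta=0$ we have $v_t^\circ=u_t$, so the two trends coincide. The recentred rule therefore keeps the stability on sharp quadratics that \citet[Proposition~2(ii)]{Swapnil2026} prove for plain gradient motion. It also follows that the original rule has no floor at $\beta=0$, so a lower bound must keep $\beta$ away from zero.

\section{Lower Bound: Noise That Drives PrePO Uphill}
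\label{app:lower}

This appendix reduces divergence to the sign of a long-run average and then constructs the noise. Throughout, $K\ge3$, $\delta\le1/2$, $\alpha,\tau>0$, and $\eps=10^{-5}$. We normalize $\sigma=1$, since multiplying all gradients by $\sigma$ leaves the ratios unchanged.

\subsection{Reduction to a scalar chain}

A \emph{noise model of slope $g>0$} is a time-homogeneous rule that draws a scalar $G_t$ from a law depending only on $m_t$. Each such law has mean $g$, variance at most $1$, and support in a fixed compact interval $\mathcal I\ni0$. It drives the chain
\[
m_{t+1}=u_t=\beta m_t+\delta G_t,\qquad v_t=\beta u_t+\delta G_t,\qquad m_0\in\mathcal I .
\]
Thus $v_t-u_t=\beta\delta(G_t-m_t)$. Define $w_t$ and $q_t=u_t+\varrho w_tv_t$ as before, and let $\psi_t=(1-w_t)v_t$. In one dimension the fallback applies only when $u_t=0$.

Choose any starting points $m^{(1)},m^{(2)},\dots\in\mathcal I$. For a bounded process $X$, let $\Av[X]$ be the limit of $\frac1\ell\sum_{t<\ell}\E[X_t\mid m_0=m^{(\ell)}]$ as $\ell\to\infty$ along a fixed free ultrafilter. Write $\Av[X;\mathcal E]$ for $\Av[X\mathbf 1_{\mathcal E}]$. This average is linear and monotone, ignores any fixed number of initial steps, and satisfies $\Av[\varphi(u)]=\Av[\varphi(m)]$ for every continuous $\varphi$. Taking $\varphi$ linear and quadratic gives
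\begin{equation}
\Av[m]=\Av[u]=\Av[v]=g,\qquad \Av[(m-g)^2]\le\delta,\qquad \Av[q]=(1+\varrho)\bigl(g-\vartheta\Av[\psi]\bigr).
\label{eq:moments}
\end{equation}
Call the model \emph{uphill} if $\Av[q]<0$ for every choice of starting points.

\begin{lemma}[An uphill model gives divergence]
\label{lem:reduce}
Given an uphill model of slope $g$, there is a one-dimensional convex instance of Assumption~\ref{ass:main}, independent of $\eta$, with $P_t=1$ and $\bar b=\bar J=0$, such that
\[
\lim_{\eta\to0}\Pr\bigl[f'(x_t)=g\text{ for all }t,\text{ and }f(x_t)\to\infty\bigr]=1 .
\]
If the $G_t$ of the model are i.i.d., so are the batches.
\end{lemma}
\begin{proof}
For some $\ell$, we have $\sum_{t<\ell}\E[q_t\mid m_0=m]\le-1$ for all $m\in\mathcal I$. Otherwise we could choose starting points with $\Av[q]\ge0$. Run the chain from $m_0=0$. Its sums over consecutive blocks of length $\ell$ are bounded and have conditional mean at most $-1$. By the strong law for bounded martingale differences, $\sum_{s<t}q_s\to-\infty$ almost surely. In particular $V=\sup_{t\ge0}\sum_{s<t}q_s$ is finite.

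Let $f$ be the Huber function with $f'(x)=g\,\Pi_{[-1,1]}(x)$, and let $x_0=2$. Let batch $t$ have loss $f(\theta)+(G_t-g)\theta$, with $G_t$ taken from the chain. Take $c=2g+\max_{z\in\mathcal I}|z|$, so that clipping never binds. Assumption~\ref{ass:main} holds with $L=L_B=G_f=g$. Consider the event $\glo V+(\eta+\ghi)c\le1$. On it, induction shows that every query point is at least $1$, that the moments of PrePO are those of the chain, and that $x_t=2-\glo\sum_{s<t}q_s\to\infty$. The probability of this event tends to one as $\eta\to0$.
\end{proof}

\subsection{Slopes up to the fluctuation of the momentum}

\begin{proposition}[First regime]
\label{prop:first}
There is an i.i.d.\ uphill model of slope $g\ge\eps^5\vartheta\sqrt{\delta\min\{1,N\}}$.
\end{proposition}
\begin{proof}
By Eq.~(\ref{eq:moments}) it suffices to arrange $g<\vartheta\Av[\psi]$.

\emph{Case 1: $k\delta\ge\eps^4$.} Let $G_t=-a+BI_t$ with i.i.d.\ $I_t\sim\text{Bernoulli}(p)$, where
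\[
p=\frac\delta{400},\quad B=\frac1{\sqrt p},\quad \chi=\frac{\min\{1,k\delta\}}4,\quad g=\frac{\vartheta\chi pB}{100},\quad a=pB-g .
\]
The mean is $g$, the variance is at most $1$, and $\mathcal I=[-a,B-a]$. Call a step with $I_t=1$ a spike. At a spike $v\ge u\ge\delta B-a>0$, so $\psi=0$. At any other step $v=\beta u-\delta a\le u$, and there are three possibilities.
\begin{itemize}
\item If $u\le0$, then $r=1$ and $\psi=0$.
\item If $v\ge0$, then $0\le r\le\beta$, and $\psi\ge\chi v$ by Lemma~\ref{lem:weight}(ii).
\item If $v<0<u$, then $\psi\ge v\ge-\delta a$. After such a step $u$ is negative until the next spike, so these steps have average frequency at most $p$.
\end{itemize}
Let $\ell_0=\lfloor1/\delta\rfloor$, so that $\ell_0\ge1/(2\delta)$ and $\beta^{\ell_0+1}\ge1/8$. Let $Z_t$ count the spikes in the $\ell_0$ steps before $t$. If $I_t=0$, then $v_t=\beta^2(m_t+a)-a\ge\delta BZ_t/8-a$. Since $a\le\delta B/16$, this implies $\max\{v_t,0\}\ge\delta BZ_t/16$. Using $\delta\le4\chi$ and $p\le1/800$,
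\[
\Av[\psi]\ge\chi(1-p)\frac{\delta Bp\ell_0}{16}-p\delta a\ge\chi pB\Bigl(\frac1{40}-4p\Bigr)\ge\frac{\chi pB}{50}.
\]
So $g<\vartheta\Av[\psi]$, and $g\ge\eps^4\vartheta\sqrt\delta/8000$.

\emph{Case 2: $k\delta<\eps^4$.} Let $G_t=H+a\zeta_t-BI_t$, with independent uniform signs $\zeta_t$ and independent $I_t\sim\text{Bernoulli}(p)$. With $k_*=\max\{k,\delta^{-1/2}\}$, set
\[
p=\eps^2\delta,\quad H=\frac{\eps\sqrt\delta}2,\quad a=\frac{\eps H}{\delta k_*},\quad g=\frac{\vartheta k\delta a}{800},\quad B=\frac{H-g}p .
\]
Since $\delta k_*\le\eps^2$, these choices satisfy
\[
H\le\eps a,\qquad \sqrt\delta a\le\eps H,\qquad k\delta a\le\eps H .
\]
The mean is $g$ and the variance is at most $a^2+H^2/p\le1$.

Write $m_t=H+\beta^t(m_0-H)+W_t-Z_t$, where $W_t=\delta a\sum_{i<t}\beta^i\zeta_{t-1-i}$ and $Z_t=\delta B\sum_{i<t}\beta^iI_{t-1-i}$. Then $\E W_t^2\le\eps^2H^2$ and $\E Z_t\le H$, so $\Av[|m-H|]\le2H$. The last $\lceil10/\delta\rceil$ steps contain a spike with probability at most $11\eps^2$, and older spikes contribute at most $e^{-10}H$ to $\E Z_t$. Chebyshev's and Markov's inequalities at level $H/6$ give
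\[
\Av[\mathbf 1\{|m-H|>H/2\}]\le36\eps^2+11\eps^2+6e^{-10}\le10^{-3}.
\]

Call a step good if $|m-H|\le H/2$ and $I=0$. At a good step, $u$ and $v$ are within $4\delta a\le4\eps H$ of $m$. So they lie in $[H/4,2H]$, and $\psi\ge0$. If also $\zeta=-1$, then $u-v\ge\delta a/4$ and $1-r\ge\delta a/(8H)$, so Lemma~\ref{lem:weight}(ii) gives $\psi\ge k\delta a/128$. Such steps have average frequency at least $0.49$. At a step that is not good, Lemma~\ref{lem:weight}(i) gives $|\psi|\le k\delta(a+|m-H|+BI)$. Altogether,
\[
\Av[\psi]\ge\frac{0.49}{128}k\delta a-k\delta\bigl[(10^{-3}+p)a+3H\bigr]\ge\frac{k\delta a}{400}.
\]
So $g<\vartheta\Av[\psi]$, and $g=\eps^2\vartheta\sqrt{\delta\min\{1,N\}}/1600$.
\end{proof}

\subsection{Slopes beyond the fluctuation of the momentum}

The factor $\Lambda$ requires a slope larger than $\sqrt\delta$, at which the momentum usually has the correct sign. The next model makes it fall on most steps and recover in rare jumps. It is then shortened while positive and fully extrapolated while negative.

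\begin{proposition}[Second regime]
\label{prop:second}
If $1\le\lambda\le\eps^2\min\{\Lambda,1/\delta\}$, there is an uphill model of slope $g=\sqrt{\lambda\delta}$. It is i.i.d.\ when $\lambda\sqrt\delta\le\eps^2$.
\end{proposition}
\begin{proof}
The hypothesis forces $\Lambda\ge\eps^{-2}$, so $\Lambda\le N^{1/4}$ and $\Lambda\le2\varrho$. Set
\[
U=\frac\delta g=\frac g\lambda,\quad a=\frac\eps{\sqrt\lambda},\quad B=\frac{4g}\delta,\quad p=\frac\delta{32\lambda},\quad H=g+pB=g+\frac U8\le2g .
\]
Let $\bar A=a$ if $\lambda\sqrt\delta\le\eps^2$, and $\bar A=1$ otherwise. In both cases $g\le\eps\bar A$. Given $m$, put
\[
A=\min\bigl\{\bar A,\ a+\max\{H-m,0\}\bigr\},\qquad \pi=\frac{2A^2}{1+2A^2}.
\]
Draw $\zeta=1/(2A)$ with probability $\pi$ (a \emph{rise}), and $\zeta=-A$ otherwise (a \emph{fall}). Independently draw $I\sim\text{Bernoulli}(p)$, and let $G=H+\zeta-BI$. The variable $\zeta$ has mean $0$ and variance $1/2$, and $pB^2=1/2$. Since $a\le A\le1$, this is a noise model of slope $g$. It is i.i.d.\ when $\bar A=a$. By Eq.~(\ref{eq:moments}), $\Av[m^2]=\Av[u^2]\le g^2+\delta\le2g^2$.

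\emph{Negative part of the momentum.} Let $m_-=\max\{-m,0\}$, $\varphi(z)=\max\{-z-g,0\}$, and $z=\beta m+\delta H$. Then $\E[u\mid m,I]=z-4gI$. The difference $\varphi(z-4g)-\varphi(z)$ is nonnegative, and it is at least $g$ when $m\le2g$. Also $\varphi(z)\ge\varphi(m)-3\delta m_-$, because $z-m\le3\delta m_-$ whenever $\varphi(m)>0$. By Jensen's inequality,
\[
\E[\varphi(u)\mid m]\ge\varphi(m)-3\delta m_-+pg\,\mathbf 1\{m\le2g\}.
\]
The event $m\le2g$ has average frequency at least $1-\Av[m^2]/(4g^2)\ge1/2$. Averaging therefore gives $\Av[m_-]\ge pg/(6\delta)=U/192$. Moreover $\Av[m_-;m<-\bar A/4]\le4\delta/\bar A\le4\eps U$ by Eq.~(\ref{eq:moments}). Hence
\begin{equation}
\Av[m_-;\,m\ge-\bar A/4]\ge\bigl(\tfrac1{192}-4\eps\bigr)U .
\label{eq:negative}
\end{equation}

\emph{Falls.} If $m<-\bar A/4$, then $A\ge\bar A/4>H$. So $G$ and $v$ are negative, and $wv\le0$. Now let $m\ge-\bar A/4$. Then $H-m\le\bar A/2$, so $G-m\le H-m-A\le-a/2$. Thus $v<u<m$ and $u-v\ge\delta a/4$. If $m\le0$, then $w=1$ and $wv\le-m_-$. If $m>0$, then either $wv\le0$, or $0<v<u$ and
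\[
nwv\le\frac v{1-r}=\frac{uv}{u-v}\le\frac{4u^2}{\delta a}.
\]
A fall has conditional probability at least $1/3$. Furthermore,
\[
\frac{4\Av[u^2]}{n\delta a}\le\frac{8\lambda^2}{\eps n\sqrt\delta}U\le\frac{8\eps^3\Lambda^2}{\sqrt N}U\le\eps U .
\]
With Eq.~(\ref{eq:negative}), this gives $\Av[wv;\text{fall}]\le(3\eps-\frac1{576})U$.

\emph{Rises.} Put $X=|m-H|$, so that $\Av[X^2]\le\delta+U^2/64\le2\delta$. Since $v=\beta^2m+(1-\beta^2)G$, a rise has $wv\le H+X+\delta/A$. We have $\pi\le2A^2\le4(a^2+X^2)$ and $\pi\le A\le a+X$. Therefore
\begin{align*}
\Av[wv;\text{rise}]&\le\Av\bigl[8g(a^2+X^2)+(a+X)X+\delta\bigr]\\
&\le(8\eps^2+16g^2+\sqrt2\,\eps+3g)U\le5\eps U .
\end{align*}

Adding the two contributions gives $\Av[wv]\le-U/1000$. Since $\lambda\le2\eps^2\varrho$, we conclude that $\Av[q]\le g-\varrho g/(1000\lambda)<0$.
\end{proof}

\subsection{The matching bound}

\begin{theorem}[The variance floor is necessary]
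\label{thm:lower}
There is an absolute $c_0>0$ with the following property. Let $K\ge3$, $\beta\in[\frac12,1)$, $\alpha\in(0,1]$, and $\tau,\sigma>0$. Then there are a one-dimensional convex instance of Assumption~\ref{ass:main}, with $P_t=1$ and $\bar b=\bar J=0$, and a number $g$ with $g^2\ge c_0\sigma^2\min\{\Phi,1\}$, such that
\[
\lim_{\eta\to0}\Pr\bigl[f'(x_t)=g\text{ for all }t,\text{ and }f(x_t)\to\infty\bigr]=1 .
\]
The instance, including its clipping norm, depends on $K,\beta,\alpha,\tau,\sigma$ but not on $\eta$. If $K-2\le\delta^{-3/2}$, its batches are i.i.d.
\end{theorem}
\begin{proof}
Let $\lambda=\eps^2\min\{\Lambda,1/\delta\}$. If $\lambda\ge1$, Proposition~\ref{prop:second} gives an uphill model with $g^2=\eps^2\min\{\Lambda\delta,1\}\ge\eps^2\min\{\Phi,1\}$. When $k\le\delta^{-3/2}$ we have $\Lambda\le\delta^{-1/2}$, so this model is i.i.d.

If $\lambda<1$, use Proposition~\ref{prop:first}. Either $\Lambda<\eps^{-2}$, or else $\delta>\eps^2$, $N>1$, and $\vartheta\ge1/2$. In both cases $\vartheta^2\delta\min\{1,N\}\ge\frac14\eps^2\min\{\Phi,1\}$. Lemma~\ref{lem:reduce} and rescaling by $\sigma$ complete the proof.
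\end{proof}

\begin{corollary}[Order of the worst-case floor]
Fix parameters as in Theorem~\ref{thm:lower}, and use $\eta=T^{-1/2}$ for a run of length $T$. Let $\mathfrak F$ be the supremum of $\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\|\nabla f(x_t)\|^2$ over all instances of Assumption~\ref{ass:main}, in any dimension, with $P_t=I$ and $\bar b=\bar J=0$. Then
\[
c_0\,\sigma^2\min\{\Phi,1\}\le\mathfrak F\le C\,\sigma^2\Phi .
\]
\end{corollary}
\begin{proof}
On a fixed instance, every term of Eq.~(\ref{eq:upper}) except $C\Phi\sigma^2$ tends to zero. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
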